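\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\e}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip{\bf\em Step #1:}}

\begin{document}

\title[Consensus-based optimization in high dimension]{Consensus-based optimization in high dimension: critical noise and the Newtonian potential of the Gibbs weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the behavior of isotropic consensus-based optimization as the dimension $d$ tends to infinity at fixed temperature, for Gaussian initial data and noise in the critical window $2\lambda/\sigma^2=d+O(1)$. Under dimension-free bounds on the weight $e^{-\alpha f}$, a polynomially large swarm of $N\ge d^{1+\gamma}$ particles, $\gamma>0$, follows an explicit deterministic path for a time of order $d/\lambda$, with error $d^{o(1)}(1/d+\sqrt{d/N})$. For decaying weights and suitable parameters, the path approximates a bounded field line of the Newtonian potential of the weight. This gives a criterion for global optimization to fixed accuracy with $O(d^{2+\gamma})$ function evaluations that requires neither convexity nor separability. We obtain the same cost, for all sufficiently large $d$, for every rotation of the Ackley and Rastrigin functions when the swarm starts at root-mean-square distance at most $15$ from the minimizer.
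\end{abstract}

\maketitle

\section{Introduction}

Swarm methods are applied to global optimization problems whose dimension rules out an exhaustive search. A convergence theorem that needs exponentially many agents does not explain why they should work there, since independent sampling succeeds at such a cost too. On the other hand, no method can minimize all Lipschitz functions cheaply. The question of efficiency is therefore what a swarm of moderate size actually computes in high dimension, and for which cost functions this is the global minimizer.

We study this question for consensus-based optimization (CBO). The method was proposed by Pinnau, Totzeck, Tse and Martin \cite{PTTM}. We take it in the form analyzed by Carrillo, Choi, Totzeck and Tse \cite{CCTT}: given a cost function $f\colon\R^d\to[0,\infty)$ and $\lambda,\sigma,\alpha>0$, the positions of $N$ agents solve
\begin{equation}\label{eq:sde}
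dX^i_t=-\lambda(X^i_t-m_t)\,dt+\sigma|X^i_t-m_t|\,dW^i_t,\qquad
m_t=\frac{\sum_iX^i_t\,\omega(X^i_t)}{\sum_i\omega(X^i_t)},\qquad \omega=e^{-\alpha f}.
\end{equation}

The framework of \cite{CCTT} passes to the mean-field equation and then lets $\alpha\to\infty$ by means of the Laplace principle. Fornasier, Klock and Riedl \cite{FKR} proved global convergence along this route when $2\lambda>d\sigma^2$. The mean-field limit was justified in \cite{HQ,GHV}, and strong convergence of the discrete algorithm in \cite{BRV1}. In the resulting guarantees $\alpha$ grows with $d$, and the constants are at least exponential in $\alpha$; see the discussions in \cite{BRV2,FHKM}. The uniform-in-time mean-field estimate of \cite{GHKV} avoids the dependence on $d$ if the noise is small. With small noise and fixed $\alpha$, however, the mean of a high-dimensional swarm hardly moves (Remark~\ref{rem:frozen}).

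The guarantees that avoid an exponential cost use separability. Bonandin, Riedl and Veneruso \cite{BRV2} treat additively separable functions with the coordinatewise noise of \cite{CJLZ}. Fiedler and Roith \cite{FR} add a preliminary stage that estimates coordinates in which $f$ separates. Neither applies to \eqref{eq:sde}, or to the Ackley function, which is the test case of \cite{CCTT}.

We take a different limit: $\alpha$ is fixed, $d\to\infty$, and
\begin{equation}\label{eq:critical}
2\lambda=(d-2+2b)\,\sigma^2,\qquad b\in\R\ \text{fixed}.
\end{equation}
Lengths are measured so that the search region has diameter of order one, and the initial law is Gaussian. Under \eqref{eq:critical} two time scales separate. The direction of $X^i_t-m_t$ is forgotten after a time $1/\lambda$, whereas its length changes only over times $1/\sigma^2\approx d/(2\lambda)$. Each agent thus averages $\omega$ over a sphere of slowly varying radius.

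Our first result, Theorem~\ref{thm:limit}, makes this precise for the particle system itself. Let $\Omega(x,r)$ be the mean of $\omega$ over the sphere with center $x$ and radius $r$. Assume dimension-free bounds on two derivatives of $\omega$, where one conical point is allowed, and a lower bound on the denominator below. For $d^{1+\gamma}\le N\le d^{1/\gamma}$ and times of order $1/\sigma^2$, the point $m_t$ then stays, with high probability, within $d^{\gamma/4}(1/d+\sqrt{d/N})$ of the solution of
\begin{equation}\label{eq:ode}
\dot z=\frac\lambda d\,\frac{\E[\rho(t)^2\,\nabla_x\Omega(z,\rho(t))]}{\E[\Omega(z,\rho(t))]},\qquad \rho(t)=\rho(0)\,e^{\sigma B_t-b\sigma^2t}.
\end{equation}
Here $B$ is a scalar Brownian motion and $\rho(0)$ is the initial distance of an agent from the initial mean $z(0)$. Nothing is assumed about the local minima of $f$. The term $\sqrt{d/N}$ is of the optimal order (Remark~\ref{rem:sharp}). For comparison, the usual Gronwall argument gives a factor $e^{Cd}$ on this time scale. We prove the theorem for the Euler scheme, uniformly in the step size $\lambda\Delta t\in(0,1]$, so it covers the implemented algorithm as well as \eqref{eq:sde}.

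Our second result, Theorem~\ref{thm:newton}, identifies the function that the swarm optimizes. Suppose that $\omega$ decays at infinity. For small $b>0$ and a suitable initial variance, the swarm follows, to any fixed accuracy and for any fixed time, bounded solutions of
\begin{equation}\label{eq:newton}
\dot y=\frac{\nabla U(y)}{\omega(y)},\qquad U(x)=\frac1{|\mathbb S^{d-1}|}\int_{\R^d}\frac{e^{-\alpha f(x')}}{|x-x'|^{d-2}}\,dx'.
\end{equation}
{\it In this regime, CBO climbs the Newtonian potential of the Gibbs weight.} Its outcome is decided by the local maxima of $U$, which can be far fewer than the local minima of $f$. For example, Newton's shell theorem shows that radial barriers of any fixed height do not even slow the swarm down.

Finally, Theorem~\ref{thm:bench} treats the Ackley and Rastrigin functions, arbitrarily rotated, from a starting point at root-mean-square distance at most $15$. With $\alpha=1/200$, the algorithm reaches any fixed root-mean-square accuracy using $O(d^{2+\gamma})$ evaluations of $f$. If no coordinate of the initial error exceeds $15$, it reaches that accuracy in every coordinate using $O(d^{3+\gamma})$ evaluations. All three theorems concern a finite time horizon and sufficiently large $d$. The last two use $0<b<1$, which is just outside the classical range $2\lambda>d\sigma^2$.

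Several ingredients have antecedents. CBO was related to gradient descent in \cite{RKGF} and to evolution strategies in \cite{RBW,FHKM}. Optimization of a smoothed cost is classical; see \cite{NS,HLS}. Population sizes for evolution strategies on the Rastrigin function are predicted by the approximate models of \cite{OB,SB}. Scaling limits over $O(d)$ steps are familiar for the Metropolis algorithm \cite{RGG}, and Newtonian field lines are used by design in the generative models of \cite{XLTJ}. To our knowledge, the limits \eqref{eq:ode} and \eqref{eq:newton} for CBO are new.

\section{High-dimensional Limit of the Microscopic Model}\label{sec:limit}

\subsection{The scheme and its limit}
Fix $a,T>0$, $b\in\R$, $L\ge1$ and $\gamma\in(0,1/3]$. With $h=\lambda\Delta t\in(0,1]$ and $s=\sigma\sqrt{\Delta t}$, the Euler scheme for \eqref{eq:sde} is
\begin{equation}\label{eq:scheme}
X^i_{n+1}=X^i_n-h(X^i_n-m_n)+s|X^i_n-m_n|\,\xi^i_{n+1}.
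\end{equation}
Here $m_n$ is the weighted mean of the $X^i_n$. The vectors $\xi^i_n\sim\mathcal N(0,I)$ and $X^i_0\sim\mathcal N(x_0,a^2I/d)$ are independent. The discrete form of \eqref{eq:critical}, and the number $K$ of steps, are given by
\begin{equation}\label{eq:param}
v=\frac{1+(1-h)^2}2,\quad \kappa=2v(b-1),\quad s^2=\frac{h(2-h)}{d+\kappa},\quad t_n=nvs^2,\quad K=\Big\lfloor\frac T{vs^2}\Big\rfloor.
\end{equation}
For large $d$ we then have
\begin{equation}\label{eq:rel}
(1-h)^2+ds^2=1-\kappa s^2,\qquad h/2\le ds^2\le3h,\qquad Ks^2\le2T,\qquad Kh\le4Td.
\end{equation}
Throughout the paper,
\begin{equation}\label{eq:N}
d^{1+\gamma}\le N\le d^{1/\gamma},\qquad \eta:=1/d+\sqrt{d/N}\le2d^{-\gamma/2}.
\end{equation}

\begin{assumption}\label{ass:1}
The weight $\omega=e^{-\alpha f}\colon\R^d\to(0,1]$ is continuous, and $\mathcal C^2$ outside a point $x_\circ$, with
\[
|\nabla\omega(x)|\le L,\qquad \|\nabla^2\omega(x)\|_{\rm op}\le L\big(1+|x-x_\circ|^{-1}\big).
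\]
\end{assumption}

Let $\theta$ be uniform on the unit sphere, and put
\[
\Omega(x,r)=\E\,\omega(x+r\theta),\qquad \Phi(x,r)=r^2\nabla_x\Omega(x,r).
\]
Let $g_1,g_2,\dots$ be copies of $g=|(1-h)e_1+s\xi|^2$, $\xi\sim\mathcal N(0,I)$, and let $\rho_0$ be a copy of $|X^1_0-x_0|$, all independent. The \emph{free radius} is $\rho_n=\rho_0(g_1\cdots g_n)^{1/2}$. We define a deterministic path by $z_0=x_0$ and
\begin{equation}\label{eq:z}
z_{n+1}=z_n+h\bar q_n,\qquad \bar q_n=\frac{\E\,\Phi(z_n,\rho_n)}{d\,Z_n},\qquad Z_n=\E\,\Omega(z_n,\rho_n).
\end{equation}

\begin{theorem}\label{thm:limit}
There is $d_0=d_0(a,b,T,L,\gamma)$ with the following property. Let $d\ge d_0$ and $h\in(0,1]$, let \eqref{eq:param}, \eqref{eq:N} and Assumption~\ref{ass:1} hold, and suppose that $Z_n\ge1/L$ for $n\le K$. Then there are independent copies $\rho^1,\dots,\rho^N$ of the free radius such that, with probability at least $1-d^{-1/\gamma}$,
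\[
\max_{n\le K}|m_n-z_n|\le d^{\gamma/4}\eta,\qquad \max_{i\le N}\big||X^i_K-z_K|-\rho^i_K\big|\le d^{\gamma/4}\eta.
\]
\end{theorem}

The condition on $Z_n$ is automatic if $\alpha f\le\log L$.

In this section $d$ is large, and constants depend only on $a,b,T,L,\gamma$ and on the order $p$ of the moments involved. We write $\|\cdot\|_p$ for the $L^p(\P)$ norm and use three standard facts for $p\ge2$, with constants independent of $d$.
\begin{itemize}
\item[(B)] Martingale differences $M_j$ in $\R^d$ satisfy $\big\|\max_n|\sum_{j\le n}M_j|\big\|_p\le C(\sum_j\|M_j\|_p^2)^{1/2}$; see \cite{Bur}.
\item[(L)] A $1$-Lipschitz function $F$ on the unit sphere satisfies $\|F(\theta)-\E F(\theta)\|_p\le Cd^{-1/2}$; see \cite[Theorem 5.1.4]{Ver}.
\item[(M)] For $N\ge d$ independent copies $\theta^i$ of $\theta$, the operator norm of $\frac1N\sum_i\theta^i\otimes\theta^i$ is at most $C/d$ in $L^p$; see \cite[Theorem 4.6.1]{Ver}.
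\end{itemize}
We first collect the properties of the spherical means and of the free radius.

\begin{lemma}\label{lem:sphere}
Let $d\ge6$. Then
\begin{equation}\label{eq:super}
\E|x+r\theta|^{-j}\le r^{-j}\qquad\text{for } x\in\R^d,\ r>0,\ 1\le j\le4.
\end{equation}
Under Assumption~\ref{ass:1}, $\Omega$ is $L$-Lipschitz in each variable, $|\Phi(x,r)|\le Lr^2$, and
\begin{gather*}
|\Phi(x,r)-\Phi(x',r')|\le C(1+r^2+r'^2)(|x-x'|+|r-r'|),\\
\big|d\,\E[r\theta\,\omega(x+r\theta)]-\Phi(x,r)\big|\le Lr^2(1+r)/d.
\end{gather*}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:super} equals $\E\big|re_1+|x|\theta\big|^{-j}$, and $|\cdot|^{-j}$ is superharmonic. This proves \eqref{eq:super}. It follows that the derivatives of $G(x,r)=\E\nabla\omega(x+r\theta)$ in $x$ and in $r$ are bounded by $L(1+1/r)$. Since $|G|\le L$ and $\Phi=r^2G$, only the last assertion remains. The divergence theorem gives
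\[
d\,\E[r\theta\,\omega(x+r\theta)]=r^2\,\E\,G(x,r\upsilon),
\]
where $\upsilon$ is the norm of a uniform point in the unit ball. Now $|G(x,r\upsilon)-G(x,r)|\le L(1+r)\log(1/\upsilon)$ and $\E\log(1/\upsilon)=1/d$.
\end{proof}

\begin{lemma}\label{lem:radius}
For $p\ge2$, $k\le n\le K$ and $\varphi\in\mathcal C_b^3(\R)$,
\begin{gather*}
\|g-1\|_p\le Cs,\qquad \|\rho_n\|_p+\|1/\rho_n\|_p\le C,\qquad \|\rho_n^2/\rho_k^2-1\|_p\le Cs\sqrt{n-k},\\
\big|\E\varphi(\log\rho_n)-\E\varphi(\log\rho_0+B_{t_n}-bt_n)\big|\le Cs\|\varphi\|_{\mathcal C^3},
\end{gather*}
where $B$ is a Brownian motion independent of $\rho_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:rel}, $g-1=-\kappa s^2+2(1-h)s\xi_1+s^2(|\xi|^2-d)$. This gives the first bound, together with
\[
\E(g-1)=-\kappa s^2,\qquad \E(g-1)^2=4vs^2+O(s^4).
\]
We have $g\ge s^2(\xi_2^2+\dots+\xi_d^2)$, so $\E g^{-2p}\le Cs^{-4p}$. Also $\P(g<1/2)\le Cs^{4p}$. Hence $\E g^{-p}\le C$ by the Cauchy--Schwarz inequality. Taylor's formula at $g=1$ and H\"older's inequality now give $\E g^{\pm p}\le1+Cs^2$. The second bound follows because $Ks^2\le2T$, and the third then follows from (B).

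In the same way, $\frac12\log g$ has mean $-bvs^2+O(s^3)$, second moment $vs^2+O(s^3)$, and third absolute moment $O(s^3)$. Replace the increments of $\log\rho_n$ one at a time by $\mathcal N(-bvs^2,vs^2)$ variables. The total error is at most $CKs^3\|\varphi\|_{\mathcal C^3}$.
\end{proof}

\subsection{Proof of the limit theorem}
The displacement $\bar q_n$ is of order $1/d$, while the particles are at distances of order one from each other. We therefore need to compute the weighted mean with an error much smaller than $1/d$, apart from noise that cancels over time. We do this by comparing the particles with independent, rotation invariant ones on short windows.

We use a moment version of the stochastic domination of \cite{EKY}. Write $A\prec\delta$, or $A=O_\prec(\delta)$, if for all $p\ge2$ and $\e>0$ we have $\|A\|_p\le d^\e\delta$ for large $d$, uniformly in $h,N,\omega,x_0$ and in all indices. This relation respects products and averages. It is preserved by conditional expectations and by maxima over polynomially many indices. It implies $\P(|A|>d^\e\delta)\le d^{-p}$ for all $p,\e$ and large $d$. Brackets $\av{\cdot}$ denote the average over $i=1,\dots,N$.

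\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Put $\eta_j=d^{j\gamma/16}\eta$ for $1\le j\le4$, so that $\eta_4\le2d^{-\gamma/4}$. The two lemmas give $|\bar q_n|\le C/d$. Let $\vartheta^i_n$ be auxiliary independent copies of $\theta$. Let $\F_n$ be generated by the initial data and by all $\xi^i_j,\vartheta^i_j$ with $j\le n$.

\step{1} \emph{A stopped system.} Set $c_0=x_0$, $Y^i_0=X^i_0-x_0$, and
\begin{equation}\label{eq:Y}
c_{n+1}=c_n+hu_n,\qquad Y^i_{n+1}=(1-h)Y^i_n+s|Y^i_n-u_n|\,\xi^i_{n+1},
\end{equation}
where the adapted control $u_n$ is defined as follows. Let
\[
\omega^i_n=\omega(c_n+Y^i_n),\qquad q_n=\frac{\av{Y_n\omega_n}}{\max\{\av{\omega_n},1/(2L)\}}.
\]
Let $\tau$ be the first $n\le K$ at which one of the inequalities
\begin{equation}\label{eq:stop}
\av{\omega_n}\ge\frac1{2L},\quad |q_n-\bar q_n|\le\frac{\eta_1}{\sqrt d},\quad \max_i|(q_n-\bar q_n)\cdot Y^i_n|\le\frac{\eta_2}d,\quad |c_n-z_n|\le\eta_3
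\end{equation}
fails, with $\tau=\infty$ if there is none. Put $u_n=q_n$ for $n<\tau$ and $u_n=\bar q_n$ otherwise. By induction, $X^i_n=c_n+Y^i_n$ and $m_n=c_n+q_n$ for $n<\tau$. For all $n\le K$ we have the deterministic bounds
\begin{equation}\label{eq:apriori}
|u_n-\bar q_n|\le\frac{\eta_1}{\sqrt d},\quad |(u_n-\bar q_n)\cdot Y^i_n|\le\frac{\eta_2}d,\quad |u_n|+d|u_n|^2\le C\eta_2,\quad |c_n-z_n|\le2\eta_3.
\end{equation}
All estimates below concern \eqref{eq:Y}. The goal is to show that $\tau=\infty$ with high probability.

\step{2} \emph{The radii are almost free.} We omit the index $i$ and write
\[
r_n=|Y_n|,\qquad \chi_n=|Y_n-u_n|-r_n,\qquad w_n=|Y_n-u_n|^2-r_n^2=|u_n|^2-2u_n\cdot Y_n.
\]
Put $g_{n+1}=|(1-h)Y_n/r_n+s\xi_{n+1}|^2$, reading $Y_n/r_n$ as $e_1$ if $r_n=0$. Given $\F_n$, the $N$ variables $g^i_{n+1}$ are independent copies of $g$. Hence $\rho^i_n=r^i_0(g^i_1\cdots g^i_n)^{1/2}$ defines independent copies of the free radius. Moreover,
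\[
r_{n+1}^2=g_{n+1}r_n^2+2(1-h)s\chi_nY_n\cdot\xi_{n+1}+s^2|\xi_{n+1}|^2w_n.
\]
To remove the contribution of $\bar q_n$ to the last term, we introduce the deterministic corrector
\[
\beta_n=2ds^2\sum_{j=n}^K(1-h)^{j-n}\bar q_j,\qquad |\beta_n|\le C/d.
\]
For $D_n=r_n^2-\rho_n^2-\beta_n\cdot Y_n$ we obtain
\[
D_{n+1}-D_n=-\kappa s^2(r_n^2-\rho_n^2)+ds^2\big(|u_n|^2-2(u_n-\bar q_n)\cdot Y_n\big)+M_{n+1},
\]
with the martingale differences
\begin{align*}
M_{n+1}={}&(g_{n+1}-\E g)(r_n^2-\rho_n^2)+s^2(|\xi_{n+1}|^2-d)w_n\\
&+s\big(2(1-h)\chi_nY_n-|Y_n-u_n|\beta_{n+1}\big)\cdot\xi_{n+1}.
\end{align*}
Since $r_n\le1+\rho_n+|r_n^2-\rho_n^2|$, we have $|r_n^2-\rho_n^2|\le2|D_n|+C(1+\rho_n)/d$. By \eqref{eq:apriori} and $|\chi_n|\le|u_n|$, the drift of $D_n$ is at most $Cs^2(\|D_n\|_p+\eta_2)$ in $L^p$, and $\|M_{n+1}\|_p\le Cs(\|D_n\|_p+\eta_2)$. As $\|D_0\|_p\le C/d$, (B) yields
\[
\|D_n\|_p^2\le C\eta_2^2+Cs^2\sum_{j<n}\|D_j\|_p^2.
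\]
Gronwall's inequality gives $\|D_n\|_p\le C\eta_2$. By Lemma~\ref{lem:radius},
\begin{equation}\label{eq:radii}
r_n\prec1,\qquad r_n-\rho_n\prec\eta_2.
\end{equation}

Next, for a deterministic unit vector $e$, \eqref{eq:Y} and (B) give
\[
e\cdot Y_n=(1-h)^ne\cdot Y_0+s\sum_{j<n}(1-h)^{n-1-j}|Y_j-u_j|\,e\cdot\xi_{j+1}\prec d^{-1/2}.
\]
Thus $\bar q_n\cdot Y_n\prec d^{-3/2}$, and $w_n\prec d^{-3/2}+\eta_2/d\prec\eta/\sqrt d$. If $r_n\ge\rho_n/2$, then $|\chi_n|\le2|w_n|/\rho_n$. By \eqref{eq:radii}, the opposite event has probability smaller than any power of $d$, and $|\chi_n|\le1$ always. Therefore
\begin{equation}\label{eq:chi}
\chi_n\prec\eta/\sqrt d.
\end{equation}

\step{3} \emph{Decoupling on a window.} Fix $n\le K$. Let $\ell=\lceil h^{-1}\log^2d\rceil$ and $k=\max\{n-\ell,0\}$. For $k\le j<n$ define
\[
Y'_k=Y_k,\qquad Y'_{j+1}=(1-h)Y'_j+s|Y'_j|\xi_{j+1}.
\]
The difference $\Delta_j=Y_j-Y'_j$ satisfies $\Delta_k=0$ and
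\begin{equation}\label{eq:Delta}
\Delta_{j+1}=(1-h)\Delta_j+s\mu_j\xi_{j+1},\qquad |\mu_j|\le|\Delta_j|+|\chi_j|,
\end{equation}
with $\F_j$-measurable scalars $\mu_j$. By \eqref{eq:rel},
\[
|\Delta_{j+1}|^2-|\Delta_j|^2\le|\kappa|s^2|\Delta_j|^2+3h\big(2|\Delta_j||\chi_j|+\chi_j^2\big)+M'_{j+1},
\]
where $M'_{j+1}=2(1-h)s\mu_j\Delta_j\cdot\xi_{j+1}+s^2\mu_j^2(|\xi_{j+1}|^2-d)$. Put $\Delta_*=\max_j\|\Delta_j\|_{2p}$ and $\chi_*=\max_j\|\chi_j\|_{2p}$. Summation and (B) give
\[
\Delta_*^2\le C\ell s^2\Delta_*^2+3h\ell(2\Delta_*\chi_*+\chi_*^2)+C\sqrt{\ell s^2}\,(\Delta_*+\chi_*)^2.
\]
Since $\ell s^2\to0$ and $h\ell\le2\log^2d$, we find $\Delta_*\le C\chi_*\log^2d$. By \eqref{eq:chi}, both $\Delta_j$ and $\mu_j$ are $O_\prec(\eta/\sqrt d)$.

We now make $Y'_n$ rotation invariant. If $n<\ell$, set $\hat Y=Y'_n$ and $\G_n=\sigma(r^1_0,\dots,r^N_0)$.

If $n\ge\ell$, set $\G_n=\F_k$, $\hat Y_k=r_k\vartheta_n$ and $\hat Y_{j+1}=O_jY'_{j+1}$. Here $O_j$ is a measurably chosen rotation that maps $Y'_j$ to $\hat Y_j$, acts in a plane containing both vectors, and fixes the orthogonal complement of that plane. Then $|\hat Y_j|=|Y'_j|$ for all $j$. Moreover, $\hat Y_j$ solves the same recursion as $Y'_j$, driven by the standard Gaussian vectors $O_j\xi_{j+1}$. Its conditional law given $\G_n$ is therefore rotation invariant. If $\Pi_j$ is the projection onto the plane of $O_j$, then
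\[
|\hat Y_{j+1}-Y'_{j+1}|=|\hat Y_j-Y'_j|\;\big|(1-h)Y'_j/|Y'_j|+s\Pi_j\xi_{j+1}\big|.
\]
Since $\Pi_j$ has rank two, for integer $p$ the conditional moment of order $2p$ of the last factor is at most $(1-h)^{2p}+Cs^2\le1-h/2$. Hence $\hat Y:=\hat Y_n$ satisfies $\E|\hat Y-Y'_n|^{2p}\le e^{-h\ell/2}\,\E(2r_k)^{2p}$, and in particular $\hat Y-Y'_n\prec d^{-2}$.

In both cases, $\hat Y^1,\dots,\hat Y^N$ are conditionally independent and rotation invariant given $\G_n$. Furthermore,
\begin{equation}\label{eq:hat}
Y^i_n-\hat Y^i\prec\eta/\sqrt d,\qquad |\hat Y^i|-r^i_k\prec d^{-1/2},\qquad |\hat Y^i|-\rho^i_n\prec\eta_2.
\end{equation}
The second bound is Lemma~\ref{lem:radius} applied to $|Y'_j|$. The third follows from the first and \eqref{eq:radii}.

\step{4} \emph{The weighted mean.} The point $\hat c=c_k+z_n-z_k$ is $\G_n$-measurable, and $|c_n-\hat c|\le h\ell\eta_1/\sqrt d$. Put $\hat\omega^i=\omega(\hat c+\hat Y^i)$ and $\Omega^i=\Omega(\hat c,r^i_k)$. By \eqref{eq:hat} and (L),
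\[
\omega^i_n-\hat\omega^i\prec\eta_1/\sqrt d,\qquad \omega^i_n-\Omega^i\prec d^{-1/2}.
\]
We decompose
\[
\av{Y_n\omega_n}-\av{\hat Y\hat\omega}=\av{\hat Y(\omega_n-\hat\omega)}+\av{(Y_n-\hat Y)(\omega_n-\Omega)}+\av{(Y_n-\hat Y)\Omega}=:I_1+I_2+I_3.
\]
The directions of the $\hat Y^i$ are independent and uniform, and $\max_i|\hat Y^i|\prec1$. So (M) gives
\[
|I_1|\le\|\av{\hat Y\otimes\hat Y}\|_{\rm op}^{1/2}\,\av{(\omega_n-\hat\omega)^2}^{1/2}\prec\eta_1/d.
\]
Multiplying the bounds on the two factors gives $I_2\prec\eta/d$. By \eqref{eq:Delta},
\[
I_3=\frac sN\sum_{j=k}^{n-1}\sum_{i=1}^N(1-h)^{n-1-j}\,\Omega^i\mu^i_j\,\xi^i_{j+1}+O_\prec(d^{-2}).
\]
The $\Omega^i$ are $\F_k$-measurable, so the summands are martingale differences in the lexicographic order of $(j,i)$. Then (B) gives $I_3\prec\eta/\sqrt{dN}+d^{-2}\prec\eta/d$.

Let $A_n=\E[\av{\hat Y\hat\omega}\,|\,\G_n]$ and $W_n=\E[\av{\hat\omega}\,|\,\G_n]$. By conditional independence and (B), the two averages differ from $A_n$ and $W_n$ by $O_\prec(N^{-1/2})$. Since $N^{-1/2}\le\eta/\sqrt d$, we have shown that
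\begin{equation}\label{eq:numden}
\av{Y_n\omega_n}=\av{\hat Y\hat\omega}+O_\prec(\eta_1/d),\qquad \av{\omega_n}=W_n+O_\prec(\eta_1/\sqrt d).
\end{equation}
Rotation invariance and Lemma~\ref{lem:sphere} give
\[
dA_n=\E[\av{\Phi(\hat c,|\hat Y|)}\,|\,\G_n]+O_\prec(1/d),\qquad W_n=\E[\av{\Omega(\hat c,|\hat Y|)}\,|\,\G_n].
\]
In these averages we first replace $|\hat Y^i|$ by $\rho^i_n$, at a cost $O_\prec(\eta_2)$. We then replace $\hat c$ by $z_n$, at a cost at most $C|c_k-z_k|\av{1+\rho_n^2}$. The $\rho^i_n$ are independent, so the remaining averages, including $\av{\rho_n^2}$, are within $O_\prec(N^{-1/2})$ of their means. Therefore
\begin{equation}\label{eq:AW}
|dA_n-\E\Phi(z_n,\rho_n)|+|W_n-Z_n|\le C|c_k-z_k|+O_\prec(\eta_2).
\end{equation}

Put $W'_n=\max\{W_n,1/(2L)\}$ and
\[
\zeta_n=\frac{\av{\hat Y\hat\omega}-A_n}{W'_n},\qquad E_n=\frac{A_n}{W'_n}-\bar q_n.
\]
Note that $\av{\hat Y\hat\omega}\prec1/d+N^{-1/2}\prec d^{-1/2}$. Dividing the two relations in \eqref{eq:numden}, and using \eqref{eq:AW} with $Z_n\ge1/L$, we arrive at
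\begin{equation}\label{eq:local}
q_n-\bar q_n=\zeta_n+E_n+O_\prec\Big(\frac{\eta_1}d\Big),\qquad \zeta_n\prec N^{-1/2},\qquad d|E_n|\le C|c_k-z_k|+O_\prec(\eta_2).
\end{equation}

\step{5} \emph{Improving the four inequalities.} The vector $\zeta_n$ is $\F_n$-measurable, and $\E[\zeta_n\,|\,\F_{n-\ell}]=0$ for $n\ge\ell$. Bound the first $\ell$ terms of $\sum_j\zeta_j$ separately, and apply (B) to each residue class modulo $\ell$ of the others. This gives
\[
\max_{n\le K}\Big|h\sum_{j<n}\zeta_j\Big|\prec h\ell\big(1+\sqrt{K/\ell}\big)N^{-1/2}\prec\sqrt{d/N}.
\]
Since $c_n-z_n=h\sum_{j<n\wedge\tau}(q_j-\bar q_j)$ and $Kh\le4Td$, \eqref{eq:local} provides one random variable $\Xi\prec\eta_2$ such that
\[
|c_n-z_n|\le\Xi+\frac{Ch}d\sum_{j<n}\max_{j'\le j}|c_{j'}-z_{j'}|\qquad\text{for all }n\le K.
\]
Gronwall's inequality yields
\begin{equation}\label{eq:imp1}
\max_{n\le K}|c_n-z_n|\prec\eta_2.
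\end{equation}

We claim that also
\begin{equation}\label{eq:imp2}
\av{\omega_n}-Z_n\prec\eta_2,\qquad q_n-\bar q_n\prec\eta/\sqrt d,\qquad \max_i|(q_n-\bar q_n)\cdot Y^i_n|\prec\eta_1/d.
\end{equation}
The first two bounds follow from \eqref{eq:numden}--\eqref{eq:imp1}. For the third, replace $Y^i_n$ by $\hat Y^i$, at a cost $O_\prec(\eta^2/d)$. Let $\zeta_n^{(i)}$ be $\zeta_n$ without its $i$th centered summand. That summand is $O_\prec(1/N)$, and $1/N\le\eta/d$. Given $\G_n$, the vector $\zeta^{(i)}_n+E_n\prec\eta/\sqrt d$ is independent of the rotation invariant vector $\hat Y^i$. By (L), their scalar product is $O_\prec(\eta/d)$. The remainder in \eqref{eq:local} contributes $O_\prec(\eta_1/d)$, and the claim follows.

\step{6} \emph{Conclusion.} We must take the maximum over $n\le K$ in \eqref{eq:imp2}. If $h\ge d^{-6}$, there are only polynomially many $n$. Otherwise, split time into $O(d^7)$ blocks of at most $d^{-6}/h$ steps. By \eqref{eq:Y} and (B), the oscillations of $Y^i_n$ and $c_n$ over a block are $O_\prec(d^{-3})$. The same then holds for $\av{\omega_n}$, and for $q_n$, whose denominator is bounded below. It holds for $Z_n$ and $\bar q_n$ by the two lemmas. So it suffices to use \eqref{eq:imp2} at the first time of each block.

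Each of the bounds \eqref{eq:imp1} and \eqref{eq:imp2} is better, by a power of $d$, than what \eqref{eq:stop} requires. Hence $\P(\tau<\infty)$ is smaller than any power of $d$. On $\{\tau=\infty\}$,
\[
|m_n-z_n|\le|c_n-z_n|+|q_n|\le\eta_4,\qquad \big||X^i_K-z_K|-\rho^i_K\big|\le\eta_3+|r^i_K-\rho^i_K|.
\]
Together with \eqref{eq:radii}, this proves the theorem.
\end{proof}

\subsection{Continuous time and sharpness}

\begin{corollary}\label{cor:sde}
Let \eqref{eq:critical}, \eqref{eq:N} and Assumption~\ref{ass:1} hold, and let $d\ge d_0$. Suppose that $z$ solves \eqref{eq:ode} on $[0,T/\sigma^2]$, with $z(0)=x_0$, $\rho(0)=\rho_0$ and denominator at least $2/L$. Then the solution of \eqref{eq:sde} with the above initial data satisfies
\[
\P\Big(\sup_{t\le T/\sigma^2}|m_t-z(t)|\le d^{\gamma/4}\eta\Big)\ge1-d^{-1/\gamma}.
\]
\end{corollary}

\begin{proof}
Fix $d,N,\lambda$ and let $h=\lambda\Delta t\to0$. Then $s^2/\Delta t\to\sigma^2$ and $K\Delta t\to T/\sigma^2$. Since $f$ is locally Lipschitz, \eqref{eq:sde} has a unique global strong solution \cite[Theorem 2.1]{CCTT}. Its coefficients are continuous, so the interpolated chains \eqref{eq:scheme} converge to it in law on path space \cite[Section 11.2]{SV}. By the two lemmas, \eqref{eq:z} is a consistent Euler scheme for \eqref{eq:ode}, whose right side is Lipschitz near the solution. It therefore converges uniformly, and $Z_n\ge1/L$ for small $h$. The bound of Theorem~\ref{thm:limit} is uniform in $h$ and concerns a closed event, so it passes to the limit.
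\end{proof}

\begin{remark}\label{rem:sharp}
The term $\sqrt{d/N}$ is present even for constant $f$, where $z_n=x_0$. In that case $m_n$ is a martingale, and $V_n=\E\av{|X_n-m_n|^2}$ satisfies
\[
V_{n+1}=\big(1-s^2(\kappa+d/N)\big)V_n,\qquad \E|m_{n+1}-m_n|^2=ds^2V_n/N.
\]
Summing over $n<K$ gives $\E|m_K-z_K|^2\ge c\min\{1,d/N\}$ for all $N\ge2$. Thus the mean square error cannot vanish unless $N/d\to\infty$.
\end{remark}

\begin{remark}\label{rem:frozen}
Nearly critical noise is needed at fixed temperature, even with infinitely many agents. Let $f$ be bounded, put $C_\alpha=e^{\alpha(\sup f-\inf f)}$, and let $\bar X_t$ be the mean-field process of \cite{CCTT} with our initial law. Its covariance is $(V/d)I$, where $V=\E|\bar X_t-\E\bar X_t|^2$. Hence its weighted mean satisfies $|m_t-\E\bar X_t|\le C_\alpha\sqrt{V/d}$, and
\[
\dot V\le-\big(2\lambda-(d+C_\alpha^2)\sigma^2\big)V.
\]
If $d\sigma^2\le(2-\delta)\lambda$ with fixed $\delta>0$, it follows for large $d$ that $\sup_t|\E\bar X_t-x_0|\le4aC_\alpha/(\delta\sqrt d)$.
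\end{remark}

\section{Large Time Behavior and the Newtonian Potential}\label{sec:newton}

We now choose the parameters so that \eqref{eq:z} becomes autonomous. Given $S>0$ and a small $b>0$, put
\begin{equation}\label{eq:choice}
a=(bS)^{1/(2b)},\qquad T=b^{-3},\qquad \bar S=\frac S{v(2-h)}\in[S/2,\,2S].
\end{equation}
Most agents then stay close to the center of the swarm. A small fraction makes long excursions, which spend about the same time at every scale of order one. The time spent at radius $r$ is thus proportional to $dr/r$, and this produces the Newtonian kernel.

\begin{assumption}\label{ass:2}
The weight $\omega\colon\R^d\to(0,1]$ is $\mathcal C^2$, and for some $L,R\ge1$,
\[
\omega(x)+|\nabla\omega(x)|+\|\nabla^2\omega(x)\|_{\rm op}\le L(1+|x|)^{-3}\ \text{ on }\R^d,\qquad \omega(x)\ge1/L\ \text{ for }|x|\le R+1.
\]
\end{assumption}

\subsection{The swarm follows a field line}

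\begin{theorem}\label{thm:newton}
Given $L,R,S,\gamma$ and $\e\in(0,1)$, there are $b\in(0,1)$ and $d_0$ with the following property. Let $d\ge d_0$ and $h\in(0,1]$, and let Assumption~\ref{ass:2} hold. Suppose that the solution $y$ of \eqref{eq:newton} with $y(0)=x_0$ satisfies $|y|\le R$ on $[0,3S]$. Run \eqref{eq:scheme} with \eqref{eq:param}, \eqref{eq:N} and \eqref{eq:choice}. Then, with probability at least $1-1/d$:
\begin{enumerate}
\item $|m_n-y(S_n)|\le\e$ for all $n\le K$, where the times $0=S_0\le\dots\le S_K\le3S$ are deterministic and independent of $f$;
\item $m_K$ and at least $(1-\e)N$ of the agents $X^i_K$ lie within distance $\e$ of $y(\bar S)$.
\end{enumerate}
\end{theorem}

In the proofs of the next lemma and of Theorems~\ref{thm:newton} and~\ref{thm:bench}, $o(1)$ denotes a quantity that tends to zero when first $d\to\infty$ and then $b\to0$. The convergence is uniform in $h$ and in the functions considered. Put $\psi(r)=\min\{r,1/r\}$.

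\begin{lemma}\label{lem:clock}
Under \eqref{eq:choice}, $\max_{n\le K}\E\min\{1,\rho_n\}=o(1)$. Moreover, there are numbers $\delta_n\ge0$, with $\max_n\delta_n=o(1)$ and $\sum_{n<K}\delta_n=\bar S+o(1)$, such that
\[
\sum_{n<K}\Big|\frac hd\,\E H_n(\rho_n)-\delta_n\int_0^\infty H_n(r)\frac{dr}r\Big|=o(1)
\]
for all scalar or vector valued functions with $|H_n|\le\psi$ and $|H_n(r)-H_n(r')|\le(1+r^2+r'^2)|r-r'|$.
\end{lemma}

\begin{proof}
Write $a=e^{-M}$, so that $e^{-2bM}=bS$ and $M\to\infty$ as $b\to0$. Let $\varrho_t=ae^{B_t-bt}$. For fixed $\delta>0$ and small $b$,
\begin{equation}\label{eq:rare}
\P\big(\sup\nolimits_t\varrho_t>\delta\big)=e^{-2b(M+\log\delta)}=bS\delta^{-2b}\longrightarrow0\qquad(b\to0).
\end{equation}
The density of $\log\varrho_t$ is
\[
p_t(u)=\Theta(t)\exp\Big(-\frac{u^2}{2t}-u\Big(\frac Mt+b\Big)\Big),\qquad \Theta(t)=\frac{e^{-(M+bt)^2/(2t)}}{\sqrt{2\pi t}},
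\]
and $\int_0^\infty\Theta\,dt=e^{-2bM}/b=S$. The bound $\Theta(t)\le t^{-1/2}e^{-b^2t/2}$ shows that $\int_0^T\Theta\,dt\to S$. We claim that
\begin{equation}\label{eq:flat}
\int_0^TJ(t)\,dt\longrightarrow0\quad(b\to0),\qquad\text{where }J(t)=\int_\R e^{-|u|}\,|p_t(u)-\Theta(t)|\,du.
\end{equation}
For $t\le M^{3/2}$ we use $J(t)\le\E\psi(\varrho_t)+2\Theta(t)$. Here
\[
\E\psi(\varrho_t)\le e^{-M/2}+\P(B_t>M/2)\le e^{-M/2}+e^{-\sqrt M/8},\qquad \Theta(t)\le t^{-1/2}e^{-\sqrt M/2},
\]
so this range contributes a vanishing amount. For $t\ge M^{3/2}$ we have $M/t+b\le M^{-1/2}+b$. By dominated convergence, $J(t)/\Theta(t)\to0$ uniformly on this range. This proves \eqref{eq:flat}.

Now fix $b$ and let $d\to\infty$. Then $\log\rho_0\to\log a$ in probability. By Lemma~\ref{lem:radius} and mollification, $\E\varphi(\log\rho_n)-\E\varphi(\log\varrho_{t_n})\to0$, uniformly in $h$, in $n\le K$, and over any bounded, uniformly equicontinuous family of functions $\varphi$. With \eqref{eq:rare}, this gives the first assertion.

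The functions $u\mapsto e\cdot H_n(e^u)$, with $e$ a unit vector, form such a family, because they are uniformly small at infinity. Hence
\[
\Big|\E H_n(\rho_n)-\Theta(t_n)\int_0^\infty H_n\frac{dr}r\Big|\le J(t_n)+\epsilon_d\qquad(1\le n<K),
\]
where $\epsilon_d\to0$ as $d\to\infty$. Put $\delta_n=(h/d)\Theta(t_n)$, with $\Theta(0)=0$, and observe that
\[
\frac hd=\frac{1+\kappa/d}{v(2-h)}\,(t_{n+1}-t_n).
\]
The functions $\Theta$ and $J$ are bounded and continuous on $(0,T]$, so their Riemann sums converge. The remaining assertions now follow from \eqref{eq:flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:newton}]
In polar coordinates,
\[
U(x)=\int_0^\infty r\,\Omega(x,r)\,dr,\qquad \nabla U(x)=\int_0^\infty\Phi(x,r)\frac{dr}r.
\]
For $|x|\le R+1$ we have $1+|x+r\theta|\ge(1+r)/(R+2)$. Hence $|\Phi|+\|\nabla_x\Phi\|_{\rm op}\le C\psi(r)$ with $C=C(L,R)$. So $\nabla U/\omega$ is bounded and Lipschitz on this ball, with constants independent of $d$ and $b$.

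As long as $|z_n|\le R+1$, Lemma~\ref{lem:clock} gives $|Z_n-\omega(z_n)|\le L\,\E\min\{1,\rho_n\}=o(1)$. In particular $Z_n\ge1/(2L)$. By Lemma~\ref{lem:sphere}, Lemma~\ref{lem:clock} also applies to a fixed multiple of $\Phi(z_n,\cdot)$. It yields
\[
z_{n+1}=z_n+\delta_n\frac{\nabla U(z_n)}{\omega(z_n)}+\epsilon_n,\qquad \sum_n|\epsilon_n|=o(1).
\]
This is a perturbed Euler scheme for \eqref{eq:newton} with vanishing steps. With $S_n=\sum_{j<n}\delta_j$, Gronwall's inequality gives $|z_n-y(S_n)|=o(1)$ up to and including the first exit from the ball. Hence no exit occurs for $n\le K$. Also $z_K=y(\bar S)+o(1)$.

Choose $b$ so small that, for large $d$, these errors are at most $\e/4$ and $\P(\rho_K>\e/2)\le\e/2$. Now apply Theorem~\ref{thm:limit} with $2L$ in place of $L$. By Hoeffding's inequality, at most $\e N$ of the $\rho^i_K$ exceed $\e/2$, except with probability $e^{-N\e^2/2}$. Both assertions follow.
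\end{proof}

\subsection{Approximation of the global minimizer}

\begin{corollary}\label{cor:global}
Fix $L,R,\gamma$, $\mu>0$ and $0<\e<\min\{1,D\}$. Let Assumption~\ref{ass:2} hold. Let $x_*$ satisfy $|x_*|+D\le R$, $|x_0-x_*|\le D$, and
\begin{equation}\label{eq:inward}
(x-x_*)\cdot\nabla U(x)\le-\mu\,\omega(x)|x-x_*|^2\qquad\text{for }\e\le|x-x_*|\le D.
\end{equation}
There are parameters $a,b,T$, depending only on the fixed constants, such that $|m_K-x_*|\le2\e$ with probability at least $1-1/d$ for all large $d$. With $N=\lceil d^{1+\gamma}\rceil$ and fixed $h$, the run uses $O(d^{2+\gamma})$ evaluations of $f$.
\end{corollary}

\begin{proof}
By \eqref{eq:inward}, $|y(t)-x_*|\le\max\{\e,De^{-\mu t}\}$. Apply Theorem~\ref{thm:newton} with $S=(2/\mu)\log(D/\e)$. The number of evaluations is $N(K+1)$, and $K\le4Td/h$.
\end{proof}

The proof does not use that $x_*$ minimizes $f$. If \eqref{eq:inward} holds around some other point, a swarm started near that point ends near it. So the potential describes failures of the method as well. We give two families in which \eqref{eq:inward} holds at the global minimizer.

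\begin{example}[Radial barriers]
Let Assumption~\ref{ass:2} hold, and let $f$ be radial about its minimizer $x_*$. Since $-\Delta U=(d-2)\omega$, Gauss's theorem gives
\[
\nabla U(x)=-\frac{d-2}d\,(x-x_*)\,\bar\omega(x),
\]
where $\bar\omega(x)$ is the mean of $\omega$ over the ball with center $x_*$ and radius $|x-x_*|$. The Lipschitz bound gives $|\bar\omega(x)-\omega(x)|\le L|x-x_*|/d$. Thus, for $|y|\le R$, equation \eqref{eq:newton} reads $\dot y=-(1+O(1/d))(y-x_*)$. The number and the heights of the barriers affect $L$, and hence $b$ and $d_0$, but not the limiting motion.
\end{example}

\begin{example}[A rugged funnel without symmetry]
Let $f=f_1+f_2$, where $f_1$ is $\mathcal C^2$ with $0<\mu_1I\le\nabla^2f_1\le\mu_2I$ and $\min f_1=f_1(x_*)=0$, and
\[
f_2(x)=\frac A{kd}\sum_{j=1}^d\Big(1-\cos\big(k\sqrt d\,(x-x_*)_j\big)\Big).
\]
The slope $A$ of the ripples is arbitrary, so they can create local minima throughout the search region. For bounded $|x_*|$, Assumption~\ref{ass:2} holds with $L$ independent of $d$.

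Let $F,F_1,F_2$ be the spherical means of $f,f_1,f_2$. By (L) and the bound $|\Phi|\le C\psi$,
\[
\nabla U(x)+\alpha\int_0^\infty r\,e^{-\alpha F(x,r)}\,\nabla_xF(x,r)\,dr\longrightarrow0\qquad(d\to\infty),
\]
uniformly for $|x-x_*|\le D$. For the convex part,
\[
\mu_1r^2/2\le F_1-f_1\le\mu_2r^2/2,\qquad |\nabla_xF_1-\nabla f_1|\le\mu_2r,\qquad (x-x_*)\cdot\nabla f_1\ge\mu_1|x-x_*|^2.
\]
For the ripples, $|F_2-f_2|\le2A/k$ and $|\nabla_xF_2|\le A|\E\cos(kr\sqrt d\,\theta_1)|\to Ae^{-k^2r^2/2}$. Integrating in $r$, we find
\[
\frac{(x-x_*)\cdot\nabla U(x)}{\omega(x)}\le-\frac{\mu_1}{\mu_2}|x-x_*|^2+\frac{2\mu_2}{\mu_1^{3/2}\sqrt\alpha}|x-x_*|,
\]
up to an error that vanishes when first $d\to\infty$ and then $k\to\infty$. Given $\e$ and $D$, fix $\alpha$ large. For every sufficiently large fixed $k$, \eqref{eq:inward} then holds with $\mu=\mu_1/(2\mu_2)$ in all large dimensions.
\end{example}

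\section{The Ackley and Rastrigin Benchmarks}\label{sec:bench}

In their usual coordinates, the two functions are
\begin{align*}
f_{\rm A}(x)&=20+e-20\exp\Big(-\frac{|x|}{5\sqrt d}\Big)-\exp\Big(\frac1d\sum_j\cos2\pi x_j\Big),\\
f_{\rm R}(x)&=\frac1d\sum_j\big(x_j^2+10-10\cos2\pi x_j\big).
\end{align*}
Both have their global minimum at $0$, and exponentially many local minima. The weight of $f_{\rm A}$ does not decay and has a conical point, so we use Theorem~\ref{thm:limit} and Lemma~\ref{lem:clock} directly. For $N\ge d^{2+\gamma}$ the error in Theorem~\ref{thm:limit} is $o(d^{-1/2})$, which lets us control every coordinate.

\begin{theorem}\label{thm:bench}
Let $\alpha=1/200$, $\e\in(0,1)$ and $\gamma\in(0,1/3]$. There are $a,T>0$ and $b\in(0,1)$, depending only on $\e$, and $d_0=d_0(\e,\gamma)$ with the following property. Let $d\ge d_0$, $h\in(0,1]$, and let $O$ be an orthogonal matrix. Let $f(x)=f_{\rm A}(O(x-x_*))$ or $f(x)=f_{\rm R}(O(x-x_*))$. Run \eqref{eq:scheme} with \eqref{eq:param} and \eqref{eq:N}, from independent $X^i_0\sim\mathcal N(x_0,a^2I)$, where $|x_0-x_*|\le15\sqrt d$. Then, with probability at least $1-1/d$:
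\begin{enumerate}
\item $m_K$ and at least $(1-\e)N$ of the agents $X^i_K$ lie within distance $\e\sqrt d$ of $x_*$;
\item if in addition $N\ge d^{2+\gamma}$ and $|O(x_0-x_*)|_\infty\le15$, then $|O(m_K-x_*)|_\infty\le\e$.
\end{enumerate}
For fixed $h$ and the smallest admissible $N$, the numbers of evaluations of $f$ are $O(d^{2+\gamma})$ and $O(d^{3+\gamma})$, respectively.
\end{theorem}

\begin{proof}
The law of the scheme is equivariant under translations, orthogonal maps and dilations. We may therefore work in the variable $y=O(x-x_*)/\sqrt d$. Then the initial law is that of Section~\ref{sec:limit}, with $|z_0|\le15$. Assumption~\ref{ass:1} holds with $x_\circ=0$ and an absolute constant $L$. Take \eqref{eq:choice} with $S=10^4\log(100/\e)$.

\step{1} \emph{The spherical means.} Define $\mathcal C(y)=\frac1d\sum_j\cos(2\pi\sqrt d\,y_j)$ and $V=-\nabla\mathcal C$. Then
\[
V_j(y)=4\pi^2y_j\operatorname{sinc}(2\pi\sqrt d\,y_j),\qquad \operatorname{sinc}t=\frac{\sin t}t\in[-1/4,1].
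\]
The field $V$ is bounded by $2\pi$ and is $4\pi^2$-Lipschitz. For both functions $\nabla\omega=-\alpha(Py+QV)$, with
\[
P=\frac{4\omega\,e^{-|y|/5}}{|y|},\quad Q=\omega e^{\mathcal C}\quad\text{(Ackley)},\qquad P=2\omega,\quad Q=10\omega\quad\text{(Rastrigin)}.
\]
Let $\bar P,\bar Q$ be the spherical means of $P,Q$. The spherical mean of $V$ is $\phi_d(r)V(y)$, where
\[
\phi_d(r)=\E\cos(2\pi r\sqrt d\,\theta_1)\longrightarrow\phi(r)=e^{-2\pi^2r^2}
\]
locally uniformly as $d\to\infty$.

The Poincar\'e inequality on the sphere states that $\operatorname{Var}F(y+r\theta)\le\frac{r^2}{d-1}\E|\nabla F(y+r\theta)|^2$. Apply it to $P$, to $Q$, and to the components of $y$ and $V$ in an arbitrary direction. We have $|\nabla Q|\le C$ and $|\nabla P|\le C(1+|y|^{-2})$. So \eqref{eq:super} and the Cauchy--Schwarz inequality give, for $r\ne|y|$,
\begin{equation}\label{eq:Phi}
\big|\Phi(y,r)+\alpha r^2\big(\bar P\,y+\bar Q\,\phi_d(r)V(y)\big)\big|\le C(1+r^4)/d.
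\end{equation}

\step{2} \emph{The funnel outweighs the ripples.} Let $|y|\le16$, so that $\E|y+r\theta|^2\le256+r^2$. We have $f_{\rm A}\le23$, and the rescaled Rastrigin function is at most $|y|^2+20$. The functions $t\mapsto e^{-\sqrt t/5}/\sqrt t$ and $t\mapsto e^{-\alpha t}$ are convex and decreasing. By Jensen's inequality, $\bar P\ge P_0(r)$ and $0\le\bar Q\le Q_0$, where
\begin{align*}
P_0(r)&=4e^{-23\alpha}\,\frac{e^{-\sqrt{256+r^2}/5}}{\sqrt{256+r^2}},& Q_0&=e&&\text{(Ackley)},\\
P_0(r)&=2e^{-\alpha(276+r^2)},& Q_0&=10&&\text{(Rastrigin)}.
\end{align*}
Put $H(r)=r^2\big(P_0(r)-\pi^2Q_0\phi(r)\big)$. A fixed multiple of $H$ is admissible in Lemma~\ref{lem:clock}, and
\begin{equation}\label{eq:H}
\int_0^\infty H(r)\frac{dr}r=
\begin{cases}
20e^{-16/5-23\alpha}-e/4>0.726-0.680>1/25&\text{(Ackley)},\\
\alpha^{-1}e^{-276\alpha}-5/2>1/25&\text{(Rastrigin)}.
\end{cases}
\end{equation}

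\step{3} \emph{Contraction of each coordinate.} Suppose that $|z_n|\le16$. By Lemma~\ref{lem:clock}, $Z_n=\omega(z_n)+o(1)$, so $c\le Z_n\le1$ with an absolute constant $c>0$. By \eqref{eq:Phi}, the recursion \eqref{eq:z} takes the form
\[
z_{n+1}=(I-\Gamma_n)z_n+\epsilon_n,\qquad |\epsilon_n|\le C_bh/d^2,
\]
with $C_b$ independent of $d$ and $h$. The matrix $\Gamma_n$ is diagonal, with entries
\[
\Gamma_{n,j}=\frac{\alpha h}{dZ_n}\,\E\Big[\rho_n^2\Big(\bar P(z_n,\rho_n)+4\pi^2\bar Q(z_n,\rho_n)\,\phi_d(\rho_n)\operatorname{sinc}(2\pi\sqrt d\,z_{n,j})\Big)\Big].
\]
By \eqref{eq:super} and Lemma~\ref{lem:radius}, $|\Gamma_{n,j}|\le C_b/d$. For fixed $b$, the moment bounds also give $\max_n\E[\rho_n^2|\phi_d-\phi|(\rho_n)]\to0$ as $d\to\infty$. Once $\phi_d$ is replaced by $\phi$, the integrand in $\Gamma_{n,j}$ is at least $H(\rho_n)$. Hence Lemma~\ref{lem:clock} and \eqref{eq:H} imply
\[
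\Gamma_{n,j}\ge\frac{\alpha\delta_n}{25}-\epsilon'_n,\qquad \epsilon'_n\ge0,\qquad \sum_n\epsilon'_n=o(1),
\]
with $\epsilon'_n$ independent of $j$.

It follows that every product of consecutive matrices $I-\Gamma_n$ has diagonal entries in $[0,1+o(1)]$. Since $\sum_n|\epsilon_n|=O(1/d)$ for fixed $b$, induction gives $|z_n|\le15+o(1)\le16$ for all $n\le K$. The entries of the full product are at most
\[
\exp\big(-\alpha\bar S/25+o(1)\big)\le\frac\e{100}\,(1+o(1)).
\]
Fix $b$ so small that, for large $d$, these entries are at most $\e/60$ and $\P(\rho_K>\e/2)\le\e/2$. Then
\[
|z_K|\le\frac\e{60}|z_0|+O(1/d),\qquad |z_K|_\infty\le\frac\e{60}|z_0|_\infty+O(1/d).
\]

\step{4} \emph{Return to the particles.} Theorem~\ref{thm:limit} applies, because $Z_n\ge c$. Since $|z_K|\le\e/4+O(1/d)$, assertion (1) follows as in the proof of Theorem~\ref{thm:newton}. Under the hypotheses of (2), $\sqrt d\,|z_K|_\infty\le\e/4+O(d^{-1/2})$, while
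\[
\sqrt d\,|m_K-z_K|\le d^{\gamma/4}\big(d^{-1/2}+d^{-\gamma/2}\big)\longrightarrow0.
\]
Returning to the original variables proves (2).
\end{proof}

\begin{remark}
A fixed accuracy already singles out the global minimum. In the rescaled variable, the Ackley function satisfies
\[
y\cdot\nabla f(y)\ge|y|\big(4e^{-|y|/5}-\pi^2e|y|\big)>0\qquad\text{for }0<|y|\le1/10.
\]
So for $\e\le1/10$, the ball in assertion (1) contains no other local minimum of $f_{\rm A}$. The Rastrigin function is strictly convex on $\{|x|_\infty\le1/4\}$, so assertion (2) with $\e\le1/4$ gives the same conclusion for $f_{\rm R}$.
\end{remark}

\begin{remark}
Assertion (2) of Theorem~\ref{thm:newton} and both assertions of Theorem~\ref{thm:bench} concern closed events, with bounds uniform in $h$. By the convergence in law used for Corollary~\ref{cor:sde}, they also hold for \eqref{eq:sde} under \eqref{eq:critical}, at time $T/\sigma^2$ and with $\bar S=S/2$.
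\end{remark}

\begin{remark}
The exponents of $d$ are explicit, but the dependence of the other constants on $\e$ and $L$ has not been optimized. The threshold $d_0$ that the proof provides is very large. The results describe how the cost of the method scales with the dimension, and they do not recommend parameters for a given small $d$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BRV1} S. Bonandin, K. Riedl, and S. Veneruso. Strong global convergence of the consensus-based optimization algorithm. arXiv:2512.10654, 2025.

\bibitem{BRV2} S. Bonandin, K. Riedl, and S. Veneruso. Exploiting structure with anisotropic consensus-based optimization. arXiv:2607.10205, 2026.

\bibitem{Bur} D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. {\em Ast\'erisque}, 157--158:75--94, 1988.

\bibitem{CCTT} J. A. Carrillo, Y.-P. Choi, C. Totzeck, and O. Tse. An analytical framework for a consensus-based global optimization method. arXiv:1602.00220; {\em Math. Models Methods Appl. Sci.}, 28, 2018.

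\bibitem{CJLZ} J. A. Carrillo, S. Jin, L. Li, and Y. Zhu. A consensus-based global optimization method for high dimensional machine learning problems. {\em ESAIM Control Optim. Calc. Var.}, 27, 2021.

\bibitem{EKY} L. Erd\H{o}s, A. Knowles, and H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. {\em Ann. Henri Poincar\'e}, 14, 2013.

\bibitem{FR} C. Fiedler and T. Roith. Consensus-based optimization for linearly separable functions. arXiv:2609.01317, 2026.

\bibitem{FHKM} M. Fornasier, H. Huang, J. Klemenc, and G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677, 2026.

\bibitem{FKR} M. Fornasier, T. Klock, and K. Riedl. Consensus-based optimization methods converge globally. {\em SIAM J. Optim.}, 34(3):2973--3004, 2024.

\bibitem{GHKV} N. Gerber, F. Hoffmann, D. Kim, and U. Vaes. Uniform-in-time propagation of chaos for consensus-based optimization. arXiv:2505.08669, 2025.

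\bibitem{GHV} N. J. Gerber, F. Hoffmann, and U. Vaes. Mean-field limits for consensus-based optimization and sampling. arXiv:2312.07373, 2023.

\bibitem{HLS} E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. In {\em Proceedings of ICML}, 2016.

\bibitem{HQ} H. Huang and J. Qiu. On the mean-field limit for the consensus-based optimization. arXiv:2105.12919, 2021.

\bibitem{NS} Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. {\em Found. Comput. Math.}, 17:527--566, 2017.

\bibitem{OB} A. Omeradzic and H.-G. Beyer. Convergence properties of the $(\mu/\mu_I,\lambda)$-ES on the Rastrigin function. In {\em Proceedings of FOGA}, 2023.

\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse, and S. Martin. A consensus-based model for global optimization and its mean-field limit. {\em Math. Models Methods Appl. Sci.}, 27(1):183--204, 2017.

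\bibitem{RKGF} K. Riedl, T. Klock, C. Geldhauser, and M. Fornasier. Gradient is all you need? How consensus-based optimization can be interpreted as a stochastic relaxation of gradient descent. arXiv:2306.09778, 2023.

\bibitem{RGG} G. O. Roberts, A. Gelman, and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. {\em Ann. Appl. Probab.}, 7(1):110--120, 1997.

\bibitem{RBW} T. Roith, L. Bungert, and P. Wacker. Consensus-based optimization for closed-box adversarial attacks and a connection to evolution strategies. arXiv:2506.24048, 2025.

\bibitem{SB} L. Sch\"onenberger and H.-G. Beyer. On a population sizing model for evolution strategies optimizing the highly multimodal Rastrigin function. In {\em Proceedings of GECCO}, 2023.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan. {\em Multidimensional Diffusion Processes}. Springer, 1979.

\bibitem{Ver} R. Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

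\bibitem{XLTJ} Y. Xu, Z. Liu, M. Tegmark, and T. Jaakkola. Poisson flow generative models. In {\em Advances in Neural Information Processing Systems}, 2022.

\end{thebibliography}

\end{document}
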